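# Time to stationarity on the circle and an exact mixture formula for the von Mises process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the von Mises process must run before it is exactly von Mises distributed, and how this time depends on the starting point. We show that it does not depend on the starting point. The fastest strong stationary time is always distributed as a sum of independent exponential variables, one for each distinct nonzero eigenvalue of the generator. This follows from an exact representation of the transition density as a mixture of probability densities, with weights given by a pure death process. We determine all smooth diffusions on the circle whose separation distance does not depend on the starting point. On spheres of higher dimension, Brownian motion is the only Kent diffusion with this property. For the von Mises process we compute the mean time to stationarity, prove that stronger mean reversion always shortens the time, and obtain a Gumbel limit at high concentration.

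*Keywords:* Directional Statistics, von Mises process, Strong stationary times, Separation distance

## 1 Introduction

Strong stationary times were introduced by Aldous and Diaconis (1987) in the study of random walks and card shuffling. A stopping time $T$, which may use independent randomness, is *strong stationary* for a Markov process if the state at time $T$ has the stationary law and is independent of $T$. From such a time onwards the process is exactly in equilibrium. The stochastically smallest such time is called the *time to stationarity*.

The standard mean-reverting model for an angle is the von Mises process of Kent (1975, 1978),

$$
d\theta_t=-\lambda\sin(\theta_t-\mu)\,dt+\sigma\,dW_t. \tag{1}
$$

Its stationary law is the von Mises distribution with mean direction $\mu$ and concentration $\kappa=2\lambda/\sigma^2$. Majumdar and Laha (2024) use it to model wind direction and, through $\rho_t=\cos\theta_t$, the correlation of two assets. They derive an approximate transition density that interpolates between the starting point and the von Mises law. Other approximations are studied by García-Portugués et al. (2019).

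In this article we ask when the process (1) actually reaches the von Mises law. One expects the answer to depend on the distance from $\theta_0$ to $\mu$, but we prove that the time to stationarity has the same law for every $\theta_0$. We deduce this from an exact formula for the transition density. The formula shows that the ratio of the transition density to the stationary density is always smallest at the antipode $\theta_0+\pi$, and that its value there does not involve $\theta_0$.

The closest earlier results require a special starting point. For a birth and death chain started at an end, the time to stationarity is a sum of independent variables indexed by the eigenvalues (Diaconis and Fill, 1990; Fill, 2009). Diaconis and Saloff-Coste (2006) use this to study cutoff. Cheng and Mao extended the eigenvalue formula to reflected diffusions started at an endpoint; see Miclo (2017, Remark 3) and also Fill and Lyzinski (2016). After folding the circle, these results cover the two starting points $\mu$ and $\mu+\pi$ of (1). Miclo (2017) constructs strong stationary times on the line from arbitrary initial laws, and proves optimality when the initial law is the stationary law conditioned on a half-line. Arnaudon et al. (2024) treat Brownian motion on spheres, where all points are equivalent. We know of no earlier determination of the time to stationarity of (1) from any other point.

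Our formula resembles the lines-of-descent expansion of the neutral Wright–Fisher diffusion (Griffiths, 1980; Tavaré, 1984). The version with selection, due to Barbour et al. (2000), applies to $\cos(\theta_t-\mu)$ and uses both births and deaths. Finite reversible chains have an expansion in spectral polynomials, whose positivity is due to Micchelli and Willoughby (1979); see Fill (2009). We borrow its algebraic form. That expansion repeats each eigenvalue according to its multiplicity, which here would double the mean time. We prove positivity with each eigenvalue used only once.

The double eigenvalues themselves are known. For (1) they are an instance of coexistence for the Whittaker–Hill equation (Magnus and Winkler, 1966). The half-period symmetry behind them appears in supersymmetric quantum mechanics (Dunne and Feinberg, 1998; Zagordi and Michelangeli, 2009).

Section 2 gives the formula for the transition density, and Section 3 determines the time to stationarity. Section 4 identifies the diffusions whose separation distance does not depend on the starting point. Section 5 gives applications and Section 6 concludes. The longer proofs are in the appendices.

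## 2 Balanced Circular Diffusions

Let $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, and write $x^*=x+\pi$ for the antipode of $x$. Consider

$$
d\theta_t=b(\theta_t)\,dt+\sqrt2\,dW_t, \tag{2}
$$

with $b$ smooth and periodic. Every smooth nondegenerate diffusion on the circle takes this form after a change of coordinate and a linear change of time. For (1) we have $b(\theta)=-\kappa\sin(\theta-\mu)$, and time $t$ in (2) corresponds to time $2t/\sigma^2$ in (1).

Let $f$ be the stationary density and $p_t(x,y)$ the transition density from $x$ to $y$. Put

$$
h_t(x,y)=\frac{p_t(x,y)}{f(y)},\qquad \operatorname{sep}_x(t)=1-\min_y h_t(x,y).
$$

The second quantity is the *separation distance* from stationarity.

If $b=f'/f$, we call (2) the *Kent diffusion* of $f$. Its generator $Lu=(fu')'/f$ is self-adjoint in $L^2(f)$. By periodic Sturm–Liouville theory, the eigenvalues of $-L$ satisfy $0=\ell_0<\ell_1\le\ell_2<\ell_3\le\ell_4<\cdots$. An eigenfunction for $\ell_{2n-1}$ or $\ell_{2n}$ has exactly $2n$ zeros, all simple (Coddington and Levinson, 1955, Chapter 8, Theorem 3.1). By the min–max principle, $\ell_{2n}$ is of order $n^2$.

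We call (2) **balanced** if $b(\theta+\pi)=-b(\theta)$. Equivalently, it is the Kent diffusion of a density for which $f(\theta)f(\theta+\pi)$ is constant. Circular Brownian motion and the von Mises process are balanced. So is the Kent diffusion of any density whose logarithm has only odd harmonics apart from the constant. Such a density need not be symmetric or unimodal.

**Lemma 2.1.** *For a balanced diffusion, $\ell_{2n-1}=\ell_{2n}$ for all $n\ge1$. Call this value $\nu_n$, put $\nu_0=0$, and define*

$$
\chi(s)=s\prod_{n\ge1}\Big(1+\frac{s}{\nu_n}\Big).
$$

*Let $u_n^x$ be the solution of $Lu=-\nu_nu$ with $u(x^*)=1$ and $u'(x^*)=0$. Then $u_n^x$ is periodic. The orthogonal projection onto the eigenspace of $\nu_n$ has kernel*

$$
e_n(x,y)=\frac{u_n^x(y)}{\chi'(-\nu_n)} \tag{3}
$$

*with respect to $f(y)\,dy$.*

The proof is in Appendix A.

### 2.1 Exact transition density

Let $\xi_1,\xi_2,\ldots$ be independent exponential variables of mean one. For $t>0$ set

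$$
\tau=\sum_{n\ge1}\frac{\xi_n}{\nu_n},\qquad H(t)=\mathbb P(\tau\le t),\qquad N_t=\min\Big\{k\ge0:\sum_{n>k}\frac{\xi_n}{\nu_n}\le t\Big\}.
$$

Thus $N$ is a pure death process started from infinity. It moves from $k$ to $k-1$ at rate $\nu_k$ and reaches $0$ at time $\tau$. Define $g_0=1$ and, for $k\ge1$,

$$
g_k(x,y)=1-\sum_{n=1}^k u_n^x(y)\prod_{\substack{1\le j\le k\\ j\ne n}}\frac{\nu_j}{\nu_j-\nu_n}. \tag{4}
$$

**Theorem 2.2.** *For a balanced diffusion, all $x,y\in\mathbb S^1$ and all $t>0$,*

$$
p_t(x,y)=\sum_{k\ge0}\mathbb P(N_t=k)\,g_k(x,y)f(y). \tag{5}
$$

*Each $g_k$ is symmetric, and $g_k(x,\cdot)f$ is a probability density. For $k\ge1$, the function $g_k(x,\cdot)$ has a zero of order exactly $2k$ at $x^*$ and is strictly positive elsewhere.*

The proof is in Appendix B. Since $\mathbb P(N_t=0)=H(t)$ and $\mathbb P(N_t=1)>0$, we obtain the following.

**Corollary 2.3.** *For a balanced diffusion, $p_t(x,y)\ge H(t)f(y)$, with equality if and only if $y=x^*$. In particular, $\operatorname{sep}_x(t)=\mathbb P(\tau>t)$ for every $x$.*

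For circular Brownian motion, $\nu_n=n^2$ and $g_k(x,y)$ is proportional to $\{1+\cos(y-x)\}^k$. In that case (5) is the lines-of-descent expansion of the wrapped normal density.

For the von Mises process, (5) is not an elementary closed form. Its ingredients come from a tridiagonal eigenvalue problem, since for $\mu=0$,

$$
Le^{im\theta}=-m^2e^{im\theta}+\frac{\kappa m}{2}\big(e^{i(m-1)\theta}-e^{i(m+1)\theta}\big).
$$

Unlike a truncated eigenfunction expansion, every truncation of (5) is nonnegative. Keeping the terms $k\le K$ gives an $L^1$ error of exactly $\mathbb P(N_t>K)$, whatever the starting point.

## 3 Time to Stationarity of Circular Diffusions

Fix $\theta_0=x$. Let $\eta$ be the hitting time of $x^*$, and let $\xi$ be an independent exponential variable of mean one. Define

$$
\alpha_t(y)=\frac{H'(t)}{h_t(x,y)-H(t)}\quad(y\ne x^*),\qquad
T_x=\eta\wedge\inf\Big\{t>0:\int_0^t\alpha_r(\theta_r)\,dr\ge\xi\Big\}.
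$$

This is a diffusion version of the constructions of Aldous and Diaconis (1987) and Fill (1991) for chains.

**Theorem 3.1.** *For a balanced diffusion started at any $x$, the time $T_x$ is strong stationary, and*

$$
\mathbb E_x e^{-sT_x}=\prod_{n\ge1}\frac{\nu_n}{\nu_n+s},\qquad s\ge0.
$$

*Thus $T_x$ has the law of $\tau$. Every strong stationary time $T$ satisfies $\mathbb P_x(T>t)\ge\mathbb P(\tau>t)$ for all $t>0$.*

The proof is in Appendix C.

### 3.1 The von Mises process

We write $\nu_n(\kappa)$ and $\tau_\kappa$ to show the dependence on the concentration. Neither depends on $\mu$, so we take $\mu=0$.

**Theorem 3.2.** *Let $f(\theta)=e^{\kappa\cos\theta}/(2\pi I_0(\kappa))$ and $F(\theta)=2\int_0^\theta f$.*

*(i) The mean time to stationarity is*

$$
\mathbb E\tau_\kappa=\int_0^\pi\frac{F(\theta)\{1-F(\theta)\}}{2f(\theta)}\,d\theta. \tag{6}
$$

*(ii) For every $n\ge1$, $\nu_n(\kappa)$ is strictly increasing on $[0,\infty)$. Hence $\tau_\kappa$ is stochastically decreasing in $\kappa$.*

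*(iii) As $\kappa\to\infty$, we have $\kappa\,\mathbb E\tau_\kappa=\log(4\kappa)+\gamma+o(1)$, where $\gamma$ is Euler's constant, and*

$$
\mathbb P\big(\kappa\tau_\kappa-\log(4\kappa)\le z\big)\longrightarrow\exp(-e^{-z}),\qquad z\in\mathbb R.
$$

The proof is in Appendix D.

In the units of (1), part (ii) says that increasing $\lambda$ at fixed $\sigma$ reduces the separation distance at every time and from every starting point. Part (iii) gives a separation cutoff at time $\lambda^{-1}\log(8\lambda/\sigma^2)$, with window $\lambda^{-1}$.

## 4 Characterization

Apart from Brownian motion with constant drift, the balanced diffusions are the only ones on the circle whose separation distance does not depend on the starting point. Reversibility is not assumed here.

**Theorem 4.1.** *For the diffusion (2), $\operatorname{sep}_x(t)$ is independent of $x$ for all $t>0$ if and only if $b$ is constant or $b(\theta+\pi)=-b(\theta)$ for all $\theta$.*

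The proof is in Appendix E.

Kent's construction also applies on the unit sphere $\mathbb S^d$. The von Mises–Fisher density has $f(x)f(-x)$ constant, so one might expect the same behaviour there. The next result rules this out.

**Theorem 4.2.** *Let $d\ge2$, and let $f$ be a smooth positive density on $\mathbb S^d$. For the diffusion with generator $\Delta+\nabla\log f\cdot\nabla$, the distance $\operatorname{sep}_x(t)$ is independent of $x$ for all $t>0$ if and only if $f$ is uniform.*

The proof is in Appendix F.

## 5 Application to angular data and stochastic correlation

A discretely observed angle reveals its increments only modulo $2\pi$. The usual remedy is to take the representative in $(-\pi,\pi]$, which misses some windings. For the von Mises process these errors cancel exactly in the mean, however sparse the observations are.

**Proposition 5.1.** *Let $\tilde\theta$ be the continuous lift to $\mathbb R$ of a balanced diffusion started at $x$. Let $D_t\in(-\pi,\pi]$ be congruent to $\theta_t-x$ modulo $2\pi$. Then $\mathbb E_xD_t=\mathbb E_x(\tilde\theta_t-x)$ for all $x$ and $t$.*

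*Proof.* Write $h=h_t(x,\cdot)$. By Corollary 2.3, $h'(x\pm\pi)=0$. Integrating by parts twice gives

$$
\frac{d}{dt}\mathbb E_xD_t=\int_{x-\pi}^{x+\pi}(y-x)(fh')'\,dy=-\int fh'=\int f'h=\mathbb E_xb(\theta_t).
$$

By (2), this is also the derivative of $\mathbb E_x(\tilde\theta_t-x)$. Both means tend to $0$ as $t\downarrow0$. ∎

For the Sotavento wind directions, Majumdar and Laha (2024) estimate $\lambda=4.60$ and $\sigma=2.96$, with time in days. Then $\kappa\approx1.05$, and numerical evaluation of (6) gives $\mathbb E\tau_\kappa\approx1.48$. Under the fitted model the mean time to stationarity is about 8.1 hours, whatever the present wind direction. Circular Brownian motion with the same $\sigma$ has $\mathbb E\tau_0=\pi^2/6$, or about 9.0 hours.

In their constant-volatility correlation model, let $\Psi\ge0$ be a payoff that depends only on log-returns after time $t$. The Markov property and Corollary 2.3 give

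$$
\mathbb E_x\Psi\ge H(\sigma^2t/2)\,\mathbb E_f\Psi,
$$

where $\mathbb E_f$ refers to a stationary initial angle. If $0\le\Psi\le1$, the unobserved initial angle therefore changes the expected payoff by at most $1-H(\sigma^2t/2)$.

## 6 Conclusion

The von Mises process has the same time to stationarity from every starting point. Its transition density is a mixture whose weights do not depend on that point, and every component except the stationary one vanishes at the antipode. We identified all smooth circular diffusions whose separation distance is independent of the start, and showed that no non-uniform Kent diffusion on a higher sphere has this property.

Products of balanced diffusions give further examples on tori. We do not know which toroidal diffusions with interacting coordinates share the property. It would also be useful to find an optimal stopping rule that does not require the transition density.

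## A Proof of Lemma 2.1

Write $f=cw$, where $c>0$ is chosen so that $w(\theta)w(\theta+\pi)=1$. For complex $\zeta\ne0$, the substitution $v=wu'/\zeta$ turns $Lu=\zeta^2u$ into

$$
u'=\zeta v/w,\qquad v'=\zeta wu. \tag{7}
$$

Fix $x$, and let $M(\zeta)=(m_{ij})$ be the matrix carrying $(u,v)$ from $x$ to $x+\pi$. Its determinant is $1$. By Grönwall's inequality its entries are entire functions of exponential type. The symmetry $(\zeta,v)\mapsto(-\zeta,-v)$ shows that $m_{12}$ and $m_{21}$ are odd in $\zeta$.

Translation by $\pi$ replaces $w$ by $1/w$, which exchanges the roles of $u$ and $v$ in (7). Hence the matrix carrying $(u,v)$ from $x+\pi$ to $x+2\pi$ is $JMJ$, where $J$ swaps the two coordinates. Put $q(\zeta)=m_{12}+m_{21}=\operatorname{tr}(JM)$. Since $\det(JM)=-1$, the Cayley–Hamilton theorem shows that the matrix for a full period is

$$
(JM)^2=I+q(\zeta)\,JM.
$$

As $JM$ is invertible, a nonzero periodic solution exists if and only if $q(\zeta)=0$. In that case every solution is periodic. Thus all nonzero eigenvalues are double, and $u_n^x$ is periodic. For $n=0$ we have $u_0^x=1$.

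Now let $s=\zeta^2$ lie outside the spectrum of $L$. Let $r_s(x,y)$ be the kernel of $(s-L)^{-1}$ with respect to $f(y)\,dy$. As a function of $y\in[x,x+2\pi]$, it is the unique solution of $Lu=su$ satisfying

$$
u(x+2\pi)=u(x),\qquad f(x)\{u'(x+2\pi)-u'(x)\}=1. \tag{8}
$$

Let $U_s$ be the solution with $U_s(x+\pi)=1$ and $U_s'(x+\pi)=0$. It is entire in $s$. Its vector $(u,v)$ equals

$$
M^{-1}\binom10=\binom{m_{22}}{-m_{21}}\ \text{ at }x,\qquad
JMJ\binom10=\binom{m_{22}}{m_{12}}\ \text{ at }x+2\pi.
$$

So $U_s$ satisfies the first condition in (8). Since $fu'=c\zeta v$, the second condition gives

$$
r_s(x,y)=\frac{U_s(y)}{\tilde\chi(s)},\qquad \tilde\chi(s)=c\,\zeta q(\zeta). \tag{9}
$$

The function $\zeta q(\zeta)$ is even. Thus $\tilde\chi$ is entire in $s$, of order at most $1/2$, and its zeros are exactly $0,-\nu_1,-\nu_2,\ldots$.

On the other hand, $r_s(x,\cdot)=\sum_n e_n(x,\cdot)/(s+\nu_n)$ in $L^2(f)$, so all poles of $r_s(x,\cdot)$ are simple. Since $U_s$ is never the zero function, all zeros of $\tilde\chi$ are simple. Comparing residues in (9) gives $e_n(x,\cdot)=u_n^x/\tilde\chi'(-\nu_n)$. For $n=0$ this says $\tilde\chi'(0)=1$. Hadamard's factorization theorem now gives $\tilde\chi=\chi$, whatever the value of $x$. This proves (3). ∎

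## B Proof of Theorem 2.2

### B.1 Counting zeros

Let $Z(u)\in\{0,1,\ldots,\infty\}$ be the number of zeros of a smooth function $u$ on $\mathbb S^1$, counted with multiplicity. Suppose that $k\ge1$ and $u=\phi_0+\cdots+\phi_k$, where $L\phi_n=-\nu_n\phi_n$ and $\phi_k\ne0$. We claim that

$$
Z(u)\le2k. \tag{10}
$$

This is Sturm's bound, and we follow Liouville's iteration argument; see Bérard and Helffer (2020).

With $w$ as in Appendix A, define

$$
Su(\theta)=\frac{u'(\theta+\pi)}{w(\theta)}=(wu')(\theta+\pi).
$$

Then $S^2=L$. Rolle's theorem on the circle gives $Z(Su)=Z(u')\ge Z(u)$. Hence $Z(u)\le Z(L^mu)$ for all $m$. As $m\to\infty$, the functions $(-L/\nu_k)^mu$ converge in $C^1$ to $\phi_k$, which has exactly $2k$ zeros, all simple. So $Z(L^mu)=2k$ for large $m$, proving (10).

### B.2 Positivity

Put $\chi_k(s)=s\prod_{j=1}^k(1+s/\nu_j)$. Formula (4) can be written as

$$
g_k(x,y)=\sum_{n=0}^k\frac{u_n^x(y)}{\chi_k'(-\nu_n)}. \tag{11}
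$$

Fix $x$ and $k\ge1$, and write $g=g_k(x,\cdot)$. Orthogonality to constants gives $\int gf=1$. For every $m\ge0$,

$$
(L^mg)'(x^*)=0,\qquad (L^mg)(x^*)=\sum_{n=0}^k\frac{(-\nu_n)^m}{\chi_k'(-\nu_n)}.
$$

The last expression is the sum of all residues of $s^m/\chi_k(s)$. The polynomial $\chi_k$ has degree $k+1$. Integration over a large circle therefore shows that the sum is $0$ for $m<k$ and $\nu_1\cdots\nu_k$ for $m=k$.

The operators $L^m$ and $\partial_yL^m$ have orders $2m$ and $2m+1$, with leading coefficient one. By induction on the order,

$$
g^{(j)}(x^*)=0\quad(0\le j<2k),\qquad g^{(2k)}(x^*)=\nu_1\cdots\nu_k>0.
$$

The zero at $x^*$ exhausts the bound (10). Hence $g$ has no other zero, and it is positive on $\mathbb S^1\setminus\{x^*\}$.

### B.3 The mixture weights

Put $a_n(k)=\prod_{j>k}(1-\nu_n/\nu_j)$. This number is zero for $k<n$, lies in $(0,1]$ for $k\ge n$, and tends to $1$ as $k\to\infty$. For $n\le k$ we have $\chi'(-\nu_n)=a_n(k)\chi_k'(-\nu_n)$. Thus (3) and (11) give

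$$
g_k(x,y)=\sum_{n\ge0}a_n(k)e_n(x,y).
$$

In particular, $g_k$ is symmetric.

The function $a_n$ is an eigenfunction of the generator of the death process, because

$$
\nu_k\{a_n(k-1)-a_n(k)\}=-\nu_na_n(k)\quad(k\ge1),\qquad \nu_na_n(0)=0.
$$

Let $N^{(m)}$ be the death process started at $m$, built from $\xi_1,\ldots,\xi_m$. Then $\mathbb E\,a_n(N_t^{(m)})=e^{-\nu_nt}a_n(m)$. For fixed $t>0$, almost surely $N_t^{(m)}=N_t$ for all large $m$. Hence $\mathbb E\,a_n(N_t)=e^{-\nu_nt}$.

The eigenfunction expansion of $h_t$ converges absolutely and $a_n(k)\ge0$. We may therefore interchange the sums to obtain

$$
\sum_k\mathbb P(N_t=k)g_k(x,y)=\sum_ne^{-\nu_nt}e_n(x,y)=h_t(x,y).\qquad∎
$$

## C Proof of Theorem 3.1

Let $T$ be strong stationary. By the strong Markov property,

$$
p_t(x,y)\,dy\ \ge\ \mathbb P_x(T\le t,\ \theta_t\in dy)=\mathbb P_x(T\le t)f(y)\,dy.
$$

Corollary 2.3 gives $\mathbb P_x(T\le t)\le H(t)$. It remains to study $T_x$.

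Put $v_t(y)=h_t(x,y)-H(t)$. This function is smooth for $t>0$, vanishes at $x^*$, and is positive elsewhere. Since $\partial_th=L_yh$, it satisfies $\partial_tv=Lv-\alpha v$ away from $x^*$.

For $0<\varepsilon<t$, define

$$
\Gamma_\varepsilon=\mathbf 1\{\theta_r\ne x^*\text{ for }\varepsilon\le r\le t\}\exp\Big(-\int_\varepsilon^t\alpha_r(\theta_r)\,dr\Big),
$$

$$
\widehat\Gamma_\varepsilon=\mathbf 1\{\eta>t-\varepsilon\}\exp\Big(-\int_0^{t-\varepsilon}\alpha_{t-r}(\theta_r)\,dr\Big).
$$

Under $\mathbb P_x$, the path on $[\varepsilon,t]$ has density $h_\varepsilon(x,\theta_\varepsilon)$ with respect to its stationary law. That law is reversible. Thus, for bounded measurable $\phi$,

$$
\mathbb E_x[\phi(\theta_t)\Gamma_\varepsilon]=\int\phi(y)\,\mathbb E_y\big[h_\varepsilon(x,\theta_{t-\varepsilon})\widehat\Gamma_\varepsilon\big]f(y)\,dy. \tag{12}
$$

For $y\ne x^*$, Itô's formula shows that

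$$
v_{t-r}(\theta_r)\exp\Big(-\int_0^r\alpha_{t-a}(\theta_a)\,da\Big)
$$

is a bounded local martingale under $\mathbb P_y$ up to time $(t-\varepsilon)\wedge\eta$. On $\{\eta\le t-\varepsilon\}$ it tends to zero as $r\uparrow\eta$. Stopping on entry to shrinking neighbourhoods of $x^*$, and using bounded convergence, gives

$$
\mathbb E_y\big[v_\varepsilon(\theta_{t-\varepsilon})\widehat\Gamma_\varepsilon\big]=v_t(y).
$$

The inner expectation in (12) therefore lies between $v_t(y)$ and $v_t(y)+H(\varepsilon)$.

Let $\varepsilon\downarrow0$. Then $H(\varepsilon)\to0$, and $\Gamma_\varepsilon$ decreases to the conditional probability of $\{T_x>t\}$ given the path. Hence $\mathbb P_x(T_x>t,\theta_t\in dy)=v_t(y)f(y)\,dy$. Subtracting this from $p_t(x,y)\,dy$ gives

$$
\mathbb P_x(T_x\le t,\ \theta_t\in dy)=H(t)f(y)\,dy.
$$

In particular, $T_x$ has the law of $\tau$. The Markov property at a time $r<t$ now yields

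$$
\mathbb P_x(r<T_x\le t,\ \theta_t\in dy)=\{H(t)-H(r)\}f(y)\,dy.
$$

So for $T^{(m)}=2^{-m}\lceil2^mT_x\rceil$, the variable $\theta_{T^{(m)}}$ has density $f$ and is independent of $T^{(m)}$. By continuity of paths, both properties pass to the limit $m\to\infty$. ∎

## D Proof of Theorem 3.2

### D.1 The mean

Let

$$
G(y)=\int_0^\infty\{h_t(0,y)-1\}\,dt=\lim_{s\to0}\{r_s(0,y)-1/s\}.
$$

By (9), $LG=1$ on $(0,2\pi)$ and $G'(\pi)=0$. Therefore $G'=-Q$ on $(0,\pi)$, where

$$
Q(\theta)=\frac{1-F(\theta)}{2f(\theta)}=\int_\theta^\pi e^{\kappa(\cos z-\cos\theta)}\,dz.
$$

Corollary 2.3 gives $G(\pi)=-\mathbb E\tau_\kappa$. Also, $G$ is even and $\int Gf=0$. Hence

$$
0=\int_0^\pi G\,dF=-\mathbb E\tau_\kappa+\int_0^\pi FQ\,d\theta,
$$

which is (6).

### D.2 Monotonicity

Take $w=e^{\kappa\cos\theta}$. Each eigenspace contains exactly one even function up to scaling. So the $\nu_n$ are the eigenvalues of the Neumann problem on $[0,\pi]$. For that problem they are simple, and hence analytic in $\kappa$.

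Fix $n\ge1$, write $\nu=\nu_n$, and let $u$ be the even eigenfunction. Put $R=wuu'$. From $(wu')'=-\nu wu$ we obtain

$$
R'=w(u'^2-\nu u^2),\qquad R''+4\nu R=\kappa\sin\theta\;w(u'^2+\nu u^2). \tag{13}
$$

Differentiating the Rayleigh quotient in $\kappa$ gives, with all integrals over the circle,

$$
\frac{d\nu}{d\kappa}\int wu^2=\int R'\cos\theta=\int R\sin\theta.
$$

Multiply the second identity in (13) by $\sin\theta$ and integrate. It follows that, for $\kappa>0$,

$$
(4\nu-1)\frac{d\nu}{d\kappa}\int wu^2=\kappa\int\sin^2\theta\;w(u'^2+\nu u^2)>0.
$$

Thus $(4\nu-1)^2$ is strictly increasing. Since $4\nu-1$ is continuous and equals $4n^2-1>0$ at $\kappa=0$, the eigenvalue $\nu$ is strictly increasing. This proves (ii).

### D.3 Eigenvalues at high concentration

The operator $-L$ is unitarily equivalent to $-\partial^2+\kappa^2V_0+\kappa V_1$, with $V_0=\frac14\sin^2\theta$ and $V_1=-\frac12\cos\theta$.

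We use the harmonic approximation theorem (Cycon et al., 1987, Chapter 11). Suppose that $V_0$ and $V_1$ are smooth, and that $V_0\ge0$ has finitely many zeros, all nondegenerate. Then the $j$-th eigenvalue, divided by $\kappa$, converges to the $j$-th smallest of the numbers

$$
(2m+1)\sqrt{V_0''(z)/2}+V_1(z),\qquad m\ge0,\quad V_0(z)=0.
$$

Here these numbers are $0,1,2,\ldots$ at $z=0$ and $1,2,\ldots$ at $z=\pi$. Hence $\nu_n/\kappa\to n$.

We also need the uniform bound

$$
\nu_n\ge(n-1)\kappa/4. \tag{14}
$$

Let $n\ge1$ and $\omega=\sqrt{\nu_n}$. For the even eigenfunction with $u(0)=1$, let $\psi$ be the continuous argument of $(u,-u'/\omega)$ with $\psi(0)=0$. Then

$$
\psi'=\omega+\tfrac{\kappa}{2}\sin\theta\,\sin2\psi.
$$

Thus $\psi$ crosses multiples of $\pi/2$ only upwards. Since $u$ has $n$ zeros in $(0,\pi)$ and $u'(\pi)=0$, we have $\psi(\pi)=n\pi$.

On the subinterval where $\kappa\sin\theta>2\omega$, the angle cannot cross $3\pi/4+\pi\mathbb Z$ upwards. Its net increase there is at most $\pi$. The rest of $[0,\pi]$ has length at most $2\pi\omega/\kappa$, and there $\psi'\le2\omega$. So $n\pi\le\pi+4\pi\omega^2/\kappa$, which is (14).

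By (14) and dominated convergence, $\sum_n(\kappa/\nu_n-1/n)^2\to0$. Therefore, in $L^2$,

$$
\kappa(\tau_\kappa-\mathbb E\tau_\kappa)\longrightarrow\sum_{n\ge1}\frac{\xi_n-1}{n}. \tag{15}
$$

The sum $\sum_{n\le m}\xi_n/n$ has the law of the maximum of $m$ independent standard exponential variables. So the limit in (15) is a standard Gumbel variable minus $\gamma$.

### D.4 The centring constant

By (6),

$$
\mathbb E\tau_\kappa=\int_0^\pi Q\,d\theta-2\int_0^\pi fQ^2\,d\theta.
$$

In the first integral substitute $a=(z+\theta)/2$ and $a'=(z-\theta)/2$, and then $v=\sin a\sin a'$. By symmetry,

$$
\int_0^\pi Q\,d\theta=2\int_0^{\pi/2}\!\!\int_0^{\pi/2}e^{-2\kappa\sin a\sin a'}\,da\,da'=2\int_0^1e^{-2\kappa v}K\big(\sqrt{1-v^2}\big)\,dv.
$$

Here $K(\sqrt{1-v^2})=\int_v^1\{(1-r^2)(r^2-v^2)\}^{-1/2}dr$ is the complete elliptic integral of the first kind. Its difference from $\log(4/v)$ is bounded and tends to zero as $v\downarrow0$. Hence

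$$
\kappa\int_0^\pi Q\,d\theta=\log(8\kappa)+\gamma+o(1).
$$

In the second integral put $\theta=a/\sqrt\kappa$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $0\le\theta\le z\le\pi$ we have $\cos\theta-\cos z\ge2(z-\theta)^2/\pi^2$. For $\kappa\ge1$ this gives $\sqrt\kappa\,Q\le C$ and $f/\sqrt\kappa\le Ce^{-2a^2/\pi^2}$. By dominated convergence it also gives $\sqrt\kappa\,Q\to\bar\Phi(a)/\varphi(a)$ and $f/\sqrt\kappa\to\varphi(a)$. Thus

$$
2\kappa\int_0^\pi fQ^2\,d\theta\longrightarrow2\int_0^\infty\frac{\bar\Phi(a)^2}{\varphi(a)}\,da.
$$

Polar coordinates give $\bar\Phi(a)^2=\pi^{-1}\int_0^{\pi/4}e^{-a^2/(2\sin^2\psi)}d\psi$ for $a\ge0$. The limit is therefore $2\int_0^{\pi/4}\tan\psi\,d\psi=\log2$.

Consequently $\kappa\,\mathbb E\tau_\kappa=\log(4\kappa)+\gamma+o(1)$. Together with (15), this proves (iii). ∎

## E Proof of Theorem 4.1

Sufficiency follows from rotation invariance when $b$ is constant, and from Corollary 2.3 in the balanced case.

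For necessity, let $B$ be a primitive of $b$ on $\mathbb R$. The function $b^2/4+b'/2$ is bounded. Girsanov's theorem and Itô's formula therefore show that the lifted process has transition density

$$
(4\pi t)^{-1/2}\exp\Big\{-\frac{(y-x)^2}{4t}+\frac{B(y)-B(x)}2+O(t)\Big\},
$$

uniformly in $x,y\in\mathbb R$.

Fix $x$, and sum over the lifts of $x+\pi+z$, where $|z|\le\pi$. The lifts other than $x\pm\pi+z$ are at distance at least $2\pi$ from $x$, so their relative contribution is exponentially small as $t\downarrow0$. Uniformly in $z$,

$$
\sqrt{4\pi t}\;e^{\pi^2/4t}\,h_t(x,x^*+z)=e^{-z^2/4t}\big\{A_+(z)e^{-\pi z/2t}+A_-(z)e^{\pi z/2t}\big\}(1+O(t)),
$$

where

$$
A_\pm(z)=\frac{\exp[\{B(x\pm\pi+z)-B(x)\}/2]}{f(x^*+z)}.
$$

The right side of the expansion is bounded at $z=0$, and it is at least a positive constant times $e^{\pi|z|/4t}$. Every minimizer therefore has $z=O(t)$. Minimizing over $z/t$, we find

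$$
\lim_{t\downarrow0}\sqrt{4\pi t}\;e^{\pi^2/4t}\{1-\operatorname{sep}_x(t)\}=2\sqrt{A_+(0)A_-(0)}.
$$

If the separation distance does not depend on $x$, neither does this limit. Thus

$$
\log f(x+\pi)=\tfrac14\{B(x+\pi)+B(x-\pi)-2B(x)\}+\text{const}.
$$

Put $b_\pm(\theta)=\{b(\theta)\pm b(\theta+\pi)\}/2$. Differentiation gives $f'/f=b_-$. The stationary forward equation says that $bf-f'$ is constant, so $b_+f$ is constant.

If this constant is zero, then $b_+=0$ and the diffusion is balanced. Otherwise $f$ has period $\pi$, because $b_+$ does. Then $b_-=f'/f$ has period $\pi$ and also changes sign under translation by $\pi$, so $b_-=0$. Hence $f$ is constant, and so is $b=b_+$. ∎

## F Proof of Theorem 4.2

For uniform $f$ the claim follows from rotation invariance. We prove the converse.

Let $k_t(x,y)=k_t(r)$ be the heat kernel of $\Delta$, where $r$ is the distance from $x$ to $y$. Nowak et al. (2019, Theorem 1 and Corollary 2) show that, for $0<t\le1$ and $0\le r\le\pi$,

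$$
k_t(r)\asymp\frac{e^{-r^2/4t}}{t^{d/2}(t+\pi-r)^{(d-1)/2}},\qquad
-\partial_r\log k_t(r)\asymp\frac{r(\pi-r)}{t(t+\pi-r)}. \tag{16}
$$

The implied constants depend only on $d$.

Put $U=\log f$ and $V=\frac14|\nabla U|^2+\frac12\Delta U$. The Feynman–Kac formula gives

$$
h_t(x,y)=\frac{k_t(x,y)}{\sqrt{f(x)f(y)}}\;\mathbb E\exp\Big(-\int_0^tV(X_a)\,da\Big), \tag{17}
$$

where $X$ is the Brownian bridge from $x$ to $y$ in time $t$.

Fix $x$. Let $y_t$ minimize $h_t(x,\cdot)$, and let $\delta$ be its distance from $-x$. Integrating the second estimate in (16) gives

$$
\log\frac{k_t(\pi-\delta)}{k_t(\pi)}\ge\frac{c\,\delta^2}{t(t+\delta)}.
$$

Since $h_t(x,y_t)\le h_t(x,-x)$, formula (17) bounds the left side by $C(t+\delta)$. Hence $\delta\le C'\sqrt t\,(t+\delta)$, and so $\delta=O(t^{3/2})$ as $t\downarrow0$.

Fix $v\in(0,1)$. The density of $X_{vt}$ at $z$ is

$$
k_{vt}(x,z)\,k_{(1-v)t}(z,y)/k_t(x,y).
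$$

By (16), $|\partial_r\log k_t|\le C/t$. Replacing $y=y_t$ by $y=-x$ therefore changes this density by a factor $1+o(1)$, uniformly in $z$.

For $y=-x$ the density depends only on the distance $r$ from $x$ to $z$. By (16), it is at most

$$
C_v\,t^{-C}\exp\Big\{-\frac{(r-v\pi)^2}{4v(1-v)t}\Big\}.
$$

So, for either endpoint, the law of $X_{vt}$ converges to the uniform law on the points at distance $v\pi$ from $x$. Integrating over $v$, we find that the expectation in (17) equals $1-t\,\mathcal AV(x)+o(t)$ for both endpoints. Here $\mathcal AV(x)$ is the mean of $V$ along a great circle through $x$, averaged uniformly over these circles.

We also have $k_t(x,y_t)\ge k_t(\pi)$ and $f(y_t)=f(-x)(1+o(t))$. These give a lower bound for $h_t(x,y_t)$ that matches the upper bound $h_t(x,-x)$. Thus

$$
1-\operatorname{sep}_x(t)=\frac{k_t(\pi)}{\sqrt{f(x)f(-x)}}\,\{1-t\,\mathcal AV(x)+o(t)\}.
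$$

Suppose that the left side does not depend on $x$. Then both $f(x)f(-x)$ and $\mathcal AV(x)$ are constant. The first condition makes $U$ an odd function plus a constant. So $\Delta U$ is odd and $|\nabla U|^2$ is even. Since $\mathcal A$ annihilates odd functions, the second condition gives $\mathcal A\phi=0$ for the even function $\phi=|\nabla U|^2-c_0$, with $c_0$ constant.

The spherical mean of $\phi\,\mathcal A\phi$ equals the average, over all great circles, of the squared mean of $\phi$ on the circle. Hence $\phi$ has mean zero on every great circle. By the theorem of Funk (1913), a smooth even function on $\mathbb S^2$ with this property vanishes. Applying this on each great two-dimensional subsphere gives $\phi=0$.

Thus $|\nabla U|$ is constant. It vanishes at a maximum of $U$, so $f$ is uniform. ∎
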